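# Dynamic Allocation Indices Need Not Exist for Bandits with Delayed Responses, Even for Beta Priors

Claude

*Autonomous unpublished manuscript*

## Summary

Eick conjectured that the delayed response bandit with geometric lifetimes and geometric discounting has a dynamic allocation index in every state. The conjecture is false within the conjugate family. For every information bank of at least two patients and every discount factor near 1, there is a beta prior under which improving the known treatment makes it optimal to switch to the unknown one. Hence optimal selections are intransitive, and Eick's monotonicity conjecture is false as well. With three-point priors the index can fail for a bank of one patient and discount factor .95, and the break-even equation can have arbitrarily many solutions, spread over an arbitrarily large ratio.

## 1. Introduction and Summary

### 1.1. The Bandit with Delayed Responses

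In the model of Eick (1985, 1988), one patient arrives at each of the times $0,1,2,\dots$ and receives one of two treatments, or arms. Every living patient on arm 1, including one just treated, survives the next period with probability $\theta$, independently given $\theta$. The mean lifetime on arm 1 is
$$m=m(\theta)=\theta/(1-\theta).$$
The parameter $\theta$ has prior $\mu$, with $0<\int m\,d\mu<\infty$. Arm 2 has known mean lifetime $\kappa$. Initially $p$ patients are alive on arm 1. They form the *information bank*, and they yield information whichever arm is used.

The worth of a strategy is $E\sum_{t\ge0}\alpha^tZ_t$, where $Z_t$ is the lifetime of the patient treated at time $t$ and $0<\alpha<1$. Let $V^{(i)}$ be the largest worth among strategies that begin with arm $i$, and put
$$\Delta(\mu,p;\kappa;\alpha)=V^{(1)}-V^{(2)}.$$
The *dynamic allocation index* of the state $(\mu,p)$ exists when $\Delta=0$ has exactly one solution in $\kappa$, and it is then that solution.

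With immediate responses the index always exists, and selecting an arm of largest index is optimal (Gittins and Jones, 1974). For delayed responses, Eick (1985) obtained existence when $\alpha<1/2$ or $p=0$. For two unknown arms and $\alpha<1/2$, he also showed that the advantage of an arm increases with its successes (periods survived) and decreases with its failures (deaths). He made two conjectures.

**(A)** The index exists in every state, and the resulting Gittins procedure is optimal.

**(B)** The monotonicity in successes and failures holds for every $\alpha<1$.

In later terminology, the first half of (A) asserts that this restless bandit is indexable. Whittle (1988) introduced that notion and showed that general restless bandits can fail it. Caro and Yoo (2010) report indexability for bandits with independent random delays that do not overtake one another. Their class excludes Eick's model, where the delay is the response itself and overtaking is routine. Wang (2000) and Wang and Bickis (2003) study extensions of Eick's model, and Guha, Munagala and Pál (2010) give approximation algorithms for fixed delays. As far as we know, the existence of the index in Eick's model has remained open.

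### 1.2. Summary of Results

A state has a *reversal* if, for some $0<\kappa_1<\kappa_2$,
$$\Delta(\mu,p;\kappa_1;\alpha)<0<\Delta(\mu,p;\kappa_2;\alpha). \tag{1.1}$$
Arm 1 is then rejected in favor of the worse known treatment and selected in preference to the better one. Such a state has no index.

Theorem 2.2 gives a numerical reversal with $p=1$ and $\alpha=.95$. The main result, Theorem 3.1, gives reversals for beta priors, for every $p\ge2$ and every $\alpha$ near 1. Corollaries 3.5 and 3.6 rule out optimal indices of any other kind and disprove (B). Theorem 4.1 shows that neither the number of solutions of $\Delta=0$ nor their ratio is bounded.

The examples share a mechanism. Suppose it is best to use arm 1 until the first death, except for one pause, and the question is whether to pause now or later. Pausing later puts an extra patient on arm 1 if the death comes early. Pausing now slows the accumulation of follow-up, and so can put an extra patient on arm 1 if the death comes late. Beginning with arm 1 can therefore *lower* the expected number of patients who receive it, and then an increase in $\kappa$ favors beginning with arm 1.

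## 2. The Two-armed Bandit

### 2.1. Losses and Schedules

Put $H=1/(1-\alpha)$. Code arm 1 as $1$ and arm 2 as $0$, and define
$$\ell(1,\theta)=(\kappa-m)^+,\qquad \ell(0,\theta)=(m-\kappa)^+.$$
Let $L_\tau(\theta)$ be the expected discounted sum of these losses under strategy $\tau$, given $\theta$. Then $0\le L_\tau\le H|m-\kappa|$. Write $L(\mu,p)=\inf_\tau\int L_\tau\,d\mu$, and write $L^{(i)}$ for the infimum over strategies beginning with arm $i$. Randomization does not lower these infima. Worth plus loss does not depend on $\tau$, so
$$\Delta=L^{(2)}-L^{(1)}.$$

We use these definitions for unnormalized measures too, since scaling $\mu$ does not affect the sign of $\Delta$. The loss $L$ is increasing in the measure $\mu$. Using one arm forever gives
$$L(\mu,p)\le H\min\Big\{\int(m-\kappa)^+d\mu,\ \kappa\int d\mu\Big\}. \tag{2.1}$$
The function $\Delta$ is continuous in $\kappa$, and replacing $\mu$ by $\mu'$ changes it by at most $2H\int|m-\kappa|\,d|\mu-\mu'|$. The loss from time $t$ on is at most $\alpha^tH\int|m-\kappa|\,d\mu$, so a strategy that always selects an optimal arm is optimal.

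The following bounds are elementary.

**Lemma 2.1.** *For every state,*
$$\int(m-\kappa)\,d\mu\ \le\ \Delta\ \le\ H\int(m-\kappa)^+d\mu-\int(\kappa-m)^+d\mu .$$

*Proof.* Take a strategy beginning with arm 2. Give the first patient arm 1 instead, ignore that patient's response, and continue as before. This proves the first inequality. For the second, bound $L^{(2)}$ above by using arm 2 forever, and bound $L^{(1)}$ below by its first term. □

Thus $\Delta>0$ for small $\kappa$ and $\Delta<0$ for large $\kappa$. A reversal forces at least three solutions of $\Delta=0$.

The *schedule* of a strategy is the sequence $a=(a_0,a_1,\dots)$ of selections it makes as long as no patient on arm 1 has died. Put
$$n_t=p+a_0+\dots+a_t,\qquad u_t=n_0+\dots+n_{t-1}.$$
Here $n_t$ is the number at risk in period $t$, and $u_t$ is the exposure before time $t$. Given $\theta$, there is no death by time $t$ with probability $\theta^{u_t}$. Splitting the loss at the first death gives
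$$L^{(1)}=\inf_{a:\,a_0=1}\{D(a)+R(a)\},\qquad L^{(2)}=\inf_{a:\,a_0=0}\{D(a)+R(a)\}, \tag{2.2}$$
where
$$D(a)=\sum_t\alpha^t\int\ell(a_t,\theta)\,\theta^{u_t}d\mu,\qquad R(a)=\sum_t\alpha^{t+1}r(u_t,n_t),$$
$$r(u,n)=\sum_{d=1}^n\binom nd L\big(\theta^{u+n-d}(1-\theta)^d\mu,\ n-d\big).$$

### 2.2. A Reversal with One Patient in the Bank

The next theorem shows that Eick's existence result for $p=0$ does not extend to $p=1$. A unit mass at $x$ is denoted by $\delta_x$.

**Theorem 2.2.** *Let $\alpha=.95$ and $p=1$, and let $\mu$ be proportional to $.0093\,\delta_0+\delta_{.9}+\varepsilon\delta_{1-\varepsilon}$. For all small $\varepsilon>0$, (1.1) holds with $\kappa_1=11.1$ and $\kappa_2=11.3$.*

*Proof.* Use the unnormalized measure, and put $\vartheta=.9$ and $c=\kappa-9\in\{2.1,2.3\}$. By (2.1), $R(a)\le H\varepsilon\sum_t\alpha^{t+1}(t+2)$. Hence, as $\varepsilon\to0$, uniformly in $a$,
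$$D(a)+R(a)\to .0093\,\kappa a_0+\sum_t\alpha^t\{1-a_t+a_tc\vartheta^{u_t}\}.$$

In this deterministic problem, consider a state with exposure $u\ge1$ and bank $n$. Using arm 1 forever costs $c\vartheta^uK_n$, where
$$K_n=\sum_{j\ge0}\alpha^j\vartheta^{jn+j(j+1)/2}.$$
Pausing once first costs $1+\alpha c\vartheta^{u+n}K_n$. The pause is an improvement exactly when
$$e(u,n)=\vartheta^uK_n(1-\alpha\vartheta^n)>1/c.$$

The $K_n$ decrease in $n$, and $K_1,\dots,K_5$ are $2.9846,\ 2.5791,\ 2.2802,\ 2.0539,\ 1.8787$. Thus $e(2,2)>.481>1/2.1$. Every other state accessible after time 0 appears in the following table.

| $n$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| $u$ at least | 1 | 3 | 5 | 9 | 14 |
| $e(u,n)$ at most | .390 | .434 | .415 | .300 | .430 |

All these bounds are below $1/2.3$, and $(2,2)$ is accessible only at time 1. By the policy improvement criterion (Blackwell, 1965), using arm 1 forever is optimal from each tabulated state. It follows that pausing is optimal at $(2,2)$. The best schedules for the two first selections are therefore $(1,0,1,1,\dots)$ and $(0,1,1,1,\dots)$, and
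$$\Delta\to1-\alpha-.0093\,\kappa+c\{\alpha\vartheta-1+(1-\vartheta)\alpha^2\vartheta^3K_2\}.$$
The expression in braces is $.02469$ to five decimals. To four decimals, the limit is $-.0014$ at $\kappa_1$ and $+.0017$ at $\kappa_2$. □

## 3. Beta Priors

### 3.1. Nonexistence of the Index

Let $g$ be a measurable function on $(0,1)$ lying between two positive constants. Consider the priors
$$d\mu_{s,f}\propto\theta^{s-1}(1-\theta)^{f-1}g(\theta)\,d\theta,\qquad s>0,\ f>1.$$
All have finite life expectancy, and $g\equiv1$ gives the beta family. The next theorem says that every such family contains states without an index.

**Theorem 3.1.** *Fix $g$ and $p\ge2$. There is $\alpha_0<1$ such that, for every $\alpha\in(\alpha_0,1)$, some state $(\mu_{s,f},p)$ has a reversal. The ratio $\kappa_2/\kappa_1>1$ can be taken independent of $\alpha$.*

The proof follows three lemmas. We shall take $f$ near 1, with $\kappa$ and $H$ of order $1/(f-1)$. The losses are then of order $\kappa$, and to that order the problem is deterministic. Lemma 3.2 finds a tie in the deterministic problem. The reversal comes from terms of order 1, so the losses after the first death must be compared to within $o(1)$. Lemmas 3.3 and 3.4 do this without identifying the optimal continuation.

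Put $d\pi_s=\theta^{s-1}g\,d\theta$. For a schedule with a finite number $j(a)$ of zeros, define
$$N_a(\theta)=\sum_ta_t\theta^{u_t},\qquad F(a;s,c)=j(a)+c\int N_a\,d\pi_s .$$
Let $\mathbf 1$ be the schedule with no zero, and let $a^k$ have its only zero at time $k$. Put $v_t=pt+t(t-1)/2$. Under $a^k$ we have $u_t=v_t+\min(t,k)$, and $n_t=p+t$ for $t\ge k$.

For $k\ge1$, the value of $\sum_t\alpha^ta_t\theta^{u_t}$ at $a^k$ minus its value at $a^0$ is
$$w_{k,\alpha}(\theta)=(1-\alpha\theta^p)\sum_{t<k}\alpha^t\theta^{v_t+t}-(1-\theta^k)\sum_{t>k}\alpha^t\theta^{v_t}. \tag{3.1}$$
Write $w_k=w_{k,1}=N_{a^k}-N_{a^0}$. Since $\sum_t\theta^{v_t}=O((1-\theta)^{-1/2})$, the function $mw_k$ is $\pi_s$-integrable.

**Lemma 3.2.** *There are $s^*>0$, $c^*>0$ and a finite nonempty set $I$ of positive integers with the following properties.*

*(i) For $k\in I$, the integral $\int w_k\,d\pi_s$ is positive for $s<s^*$ and negative for $s>s^*$. Moreover $\int mw_k\,d\pi_{s^*}<0$.*

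*(ii) Among schedules with finitely many zeros, $F(\cdot\,;s^*,c^*)$ is minimized exactly by $\mathbf 1$ and the $a^k$ with $k\in I\cup\{0\}$.*

*Proof.* By (3.1), the power series $w_k/(1-\theta)$ has its positive coefficients at powers below $v_k$ and its negative coefficients at powers above $v_k$. Dividing it by $\theta^{v_k}$ gives a function that decreases strictly from $+\infty$ to $-\infty$. So $w_k$ changes sign once, from positive to negative, at some $\theta_k\in(0,1)$.

Consequently $\theta_k^{-s}\int w_k\,d\pi_s$ is strictly decreasing in $s$. It tends to $+\infty$ as $s\to0$, because $w_k(0)=1$, and to $-\infty$ as $s\to\infty$. Let $s_k$ be its zero. Since $m$ is increasing,
$$\int mw_k\,d\pi_{s_k}=\int\{m-m(\theta_k)\}\,w_k\,d\pi_{s_k}<0 .$$

Put $z_i=v_i+i$, the exposure at time $i$ under $\mathbf 1$, and define
$$\gamma_k(s)=\int(N_{\mathbf 1}-N_{a^k})\,d\pi_s=\sum_{i\ge k}\int\theta^{z_i}(1-\theta^{p+k})\,d\pi_s .$$
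Then $\gamma_0-\gamma_k=\int w_k\,d\pi_s$. Also $\gamma_0(s_1)>0$ and $\gamma_k(s_1)\to0$, so $s_k>s_1$ for all large $k$. Therefore $s^*=\min_{k\ge1}s_k$ is attained on a finite set $I$, and (i) holds.

At $s^*$ we have $\gamma_k\le\gamma_0$, with equality exactly for $k\in I\cup\{0\}$. Put $c^*=1/\gamma_0(s^*)$. Suppose that $a$ has $j_k$ zeros preceded by exactly $k$ ones. Its $(i+1)$st use of arm 1 occurs at exposure $z_i+\sum_{k\le i}j_k(p+k)$. For positive $x$ and $y$ we have $1-\theta^{x+y}<(1-\theta^x)+(1-\theta^y)$. Hence
$$F(a;s^*,c^*)-F(\mathbf 1;s^*,c^*)\ge\sum_kj_k\{1-c^*\gamma_k(s^*)\}\ge0 .$$
The first inequality is strict if $j(a)\ge2$ and is an equality otherwise. This proves (ii). □

Choose $\beta>0$ and a compact interval $S\subset(0,\infty)$, with $s^*$ in its interior, such that
$$\int mw_k\,d\pi_s\le-3\beta\qquad(k\in I,\ s\in S). \tag{3.2}$$
Fix $\eta=\beta/(2\max I)$. For $s\in S$, $c\in[c^*,2c^*]$ and small $\varepsilon>0$, set
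$$d\mu=(1-\theta)^\varepsilon d\pi_s,\qquad G=\int_0^1(1-\theta)^{\varepsilon-1}g\,d\theta,\qquad \kappa=cG,\qquad \alpha=1-\eta/G .$$
Thus $\mu$ is proportional to $\mu_{s,1+\varepsilon}$. Since $G$ is continuous in $\varepsilon$ and tends to infinity as $\varepsilon\to0$, every $\alpha$ near 1 arises in this way.

In the rest of Section 3.1, limits are taken as $\varepsilon\to0$ and are uniform in $s$ and $c$. Constants $C$ do not depend on $\varepsilon$, $s$ or $c$. Note that $H\le C\kappa$ and $\int m\,d\mu\le G$. Put $\lambda=\kappa/(1+\kappa)$, so that $m>\kappa$ exactly when $\theta>\lambda$. Then
$$\mu\{m>\kappa\}\le C/\kappa,\qquad \int(m-\kappa)^+(1-\theta)^d\,d\mu\le C\kappa^{-d}\quad(d=1,2). \tag{3.3}$$

The next lemma says that little remains to be lost after one death, provided that someone is left in the bank.

**Lemma 3.3.** *For all $n\ge1$, $L((1-\theta)\mu,n)\le C\kappa^{-1/9}$.*

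*Proof.* Put $Y=\lceil\kappa^{8/9}\rceil$ and $Q=\lceil\kappa^{2/3}\rceil$, and use the following strategy.

1. Use arm 2 for $Y$ periods while watching one patient in the bank. If that patient dies, use arm 2 forever.
2. Otherwise give arm 1 to $Q$ patients, and then use arm 2 for $Y$ more periods.
3. Let $Z$ be the fraction of those $Q$ patients who survived their first $Y$ periods. Use arm 1 forever if $Z\ge\lambda^Y$, and arm 2 forever if not.

Let $P(\theta)$ be the probability, given that step 3 is reached, that it chooses the inferior arm. Then
$$L_\tau(\theta)\le(m-\kappa)^+\{2Y+HY(1-\theta)\}+\theta^Y\{Q\kappa+H|m-\kappa|P(\theta)\}. \tag{3.4}$$

For large $\kappa$ we have $\lambda^Y\ge1/2$ and $1-\lambda\le1/Y$. If $\theta>\lambda$, then $\theta^Y-\lambda^Y\ge Y(\theta-\lambda)/2$. If $\theta<\lambda$, then $\lambda^Y-\theta^Y\ge(1-e^{-Y(\lambda-\theta)})/2$. In both cases
$$|\theta^Y-\lambda^Y|\ge\tfrac14\min\{1,Y|\theta-\lambda|\}.$$
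A wrong choice requires $|Z-\theta^Y|\ge|\theta^Y-\lambda^Y|$, and $E|Z-\theta^Y|\le Q^{-1/2}$. Markov's inequality gives
$$(1-\theta)|m-\kappa|P(\theta)=(1+\kappa)|\theta-\lambda|P(\theta)\le C\kappa Q^{-1/2}(1-\theta+1/Y).$$

Integrate (3.4) against $(1-\theta)\,d\mu$, using (3.3) and $d\mu\le C\theta^{s-1}d\theta$. The result is at most
$$C\Big(\frac Y\kappa+\frac{Q\kappa}{Y^2}+\frac{\kappa^2}{Q^{1/2}Y^2}\Big)\le C\kappa^{-1/9}.\qquad\square$$

**Lemma 3.4.** *For each fixed schedule with finitely many zeros, $R(a)=o(\kappa)$. For each fixed $k\ge1$, $R(a^0)-R(a^k)\to0$.*

*Proof.* Let $n\ge2$. Apply Lemma 3.3 to the term $d=1$ of $r(u,n)$. Two or more deaths have probability at most $n^2(1-\theta)^2$, so (2.1) and (3.3) bound the remaining terms. The second bound in (2.1) can also be applied to all the terms. These give, respectively,
$$r(u,n)\le Cn\kappa^{-1/9}+Cn^2/\kappa,\qquad r(u,n)\le C\kappa^2n/u^2 .$$

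Along a fixed schedule, $2\le n_t\le C(t+1)$ and $u_t\ge t^2/C$. The hypothesis $p\ge2$ is used here. It follows that
$$r(u_t,n_t)\le C\min\{(t+1)\kappa^{-1/9},\ \kappa^2t^{-3}\}. \tag{3.5}$$
Indeed, the term $n_t^2/\kappa$ is absorbed when $t\le\kappa^{8/9}$, and for larger $t$ the second entry is the minimum. Summing, with a split at $t=\kappa^{19/36}$, gives $R(a)\le C\kappa^{17/18}$.

For the second claim, write $r(u,n)=\inf_\varphi\int\theta^u\varphi\,d\mu$. Here $\varphi$ ranges over the functions
$$\varphi(\theta)=\sum_{d=1}^n\binom nd\theta^{n-d}(1-\theta)^dL_{\tau_d}(\theta),$$
with $\tau_d$ a strategy for a bank of size $n-d$. This class does not depend on $u$, and $0\le\varphi\le H|m-\kappa|$.

Let $u\ge1$. Where $\theta^u\ge\kappa^{-4}$ we have $\theta^u\le\kappa^{4k/u}\theta^{u+k}$. The other values of $\theta$ contribute at most $\kappa^{-4}H\int|m-\kappa|\,d\mu\le C\kappa^{-2}$ to the integral. Hence $r(u,n)\le\kappa^{4k/u}r(u+k,n)+C\kappa^{-2}$, and so
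$$0\le r(u,n)-r(u+k,n)\le\frac{4k\log\kappa}{u}\,r(u,n)+C\kappa^{-2}. \tag{3.6}$$

For $t\ge k$ the schedules $a^0$ and $a^k$ have the same $n_t$, and their exposures are $v_t$ and $v_t+k$. Use (3.6) and (3.5) for these terms, and (3.5) alone for $t<k$. Then
$$|R(a^0)-R(a^k)|\le C\kappa^{-1/9}+CH\kappa^{-2}+C\log\kappa\sum_{t\ge1}\min\{\kappa^{-1/9}t^{-1},\ \kappa^2t^{-5}\}.$$
The right side is $O(\kappa^{-1/9}\log^2\kappa)$. □

*Proof of Theorem 3.1.* For fixed $u$,
$$G-\int m\theta^ud\mu=\int_0^1(1-\theta^{s+u})(1-\theta)^{\varepsilon-1}g\,d\theta=O(1),\qquad\int\min(m,\kappa)\,d\mu=O(\log\kappa). \tag{3.7}$$

*Step 1: finitely many schedules suffice.* Choose an integer $t_0>\max I$ such that $2c^*\int\theta^{t_0}d\pi_s\le1/2$ on $S$. By (3.7), $\int(m-\kappa)\theta^{t_0}d\mu>0$ for small $\varepsilon$. For $u\ge t_0$ we have the pointwise inequality
$$(m-\kappa)\theta^u\ge\lambda^{u-t_0}(m-\kappa)\theta^{t_0}.$$
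Since $u_t\ge t$, Lemma 2.1 makes arm 1 optimal at every time $t\ge t_0$ at which no death has occurred. The infima in (2.2) may therefore be restricted to the finite set $\mathcal A$ of schedules with $a_t=1$ for $t\ge t_0$.

*Step 2: the best schedules.* Let $a\in\mathcal A$. By (3.7), each zero contributes $1+o(1)$ to $D(a)/G$. By dominated convergence, the ones together contribute $c\int N_a\,d\pi_s+o(1)$. With Lemma 3.4 this gives
$$\{D(a)+R(a)\}/G\to F(a;s,c).$$

At $s=s^*$ and $c>c^*$, the schedules $a^k$ with $k\in I\cup\{0\}$ have smaller $F$ than $\mathbf 1$. By Lemma 3.2(ii), we can choose $c^*<c_1<c_2\le2c^*$ so that, for $c\in[c_1,c_2]$, they have strictly smaller $F$ than every other member of $\mathcal A$. Shrink $S$ around $s^*$ so that this holds throughout $S$.

Put $\kappa_i=c_iG$ and $d_k(\kappa)=D(a^0)-D(a^k)$. For small $\varepsilon$, $s\in S$ and $\kappa\in[\kappa_1,\kappa_2]$, the loss $L^{(2)}$ is attained at $a^0$, and $L^{(1)}$ is attained at some $a^k$ with $k\in I$. Lemma 3.4 now yields
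$$\Delta(\kappa)=\max_{k\in I}d_k(\kappa)+o(1),\qquad \frac{\Delta(\kappa)}\kappa\to-\min_{k\in I}\int w_k\,d\pi_s . \tag{3.8}$$

*Step 3: dependence on $\kappa$.* By the definition of $D$,
$$d_k(\kappa)=\int(m-\kappa)^+(1-\alpha^k\theta^{z_k})\,d\mu-\int(\kappa-m)^+w_{k,\alpha}\,d\mu .$$
Differentiating with $\mu$ and $\alpha$ fixed gives
$$\kappa^2\frac{\partial}{\partial\kappa}\frac{d_k(\kappa)}{\kappa}=-\int_{m>\kappa}m(1-\alpha^k\theta^{z_k})\,d\mu-\int_{m<\kappa}m\,w_{k,\alpha}\,d\mu . \tag{3.9}$$

We have $(1-\alpha)\int m\,d\mu\le\eta$ and $1-\alpha^k\theta^{z_k}\le k(1-\alpha)+z_k(1-\theta)$. By (3.3), the first integral is therefore at most $k\eta+o(1)$.

In the second integral, substitute $1-\alpha\theta^p=(1-\alpha)\theta^p+(1-\theta^p)$ into (3.1). The term containing $(1-\alpha)\theta^p$ contributes at most $k\eta$. The rest of $mw_{k,\alpha}$ is bounded in absolute value by $C(1-\theta)^{-1/2}$ and tends pointwise to $mw_k$. By dominated convergence and (3.2), the second integral is at most $k\eta-3\beta+o(1)$.

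Since $2k\eta\le\beta$, the right side of (3.9) is at least $\beta$ for small $\varepsilon$. Integrating and using (3.8), we obtain, for every $s\in S$,
$$\frac{\Delta(\kappa_2)}{\kappa_2}-\frac{\Delta(\kappa_1)}{\kappa_1}\ \ge\ \frac1G\Big\{\beta\Big(\frac1{c_1}-\frac1{c_2}\Big)-o(1)\Big\}>0 . \tag{3.10}$$

*Step 4: the choice of $s$.* Fix a small $\varepsilon$. The sum $\Delta(\kappa_1)/\kappa_1+\Delta(\kappa_2)/\kappa_2$ is continuous in $s$. By (3.8) and Lemma 3.2(i), it is negative at the left end of $S$ and positive at the right end. Choose $s$ at which it vanishes. Then (3.10) gives $\Delta(\kappa_1)<0<\Delta(\kappa_2)$, and $\kappa_2/\kappa_1=c_2/c_1$. □

**Remark.** The inequalities (1.1) are strict, so for each such $\alpha$ they hold on an open set of pairs $(s,f)$.

### 3.2. Gittins Procedures and Monotonicity

One might hope to rescue (A) by defining the index differently. A cycle of strict preferences excludes this. Banks and Sundaram (1994) used an argument of this kind for bandits with switching costs.

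**Corollary 3.5.** *For $\alpha$ near 1, there is no real function of the state of a single arm such that, in every two-armed bandit, each arm of largest value is optimal. This remains true if only beta and known arms are allowed.*

*Proof.* Take the state of Theorem 3.1 with $g\equiv1$. The unknown arm is uniquely optimal against $\kappa_2$. The arm $\kappa_2$ is uniquely optimal against $\kappa_1$. The arm $\kappa_1$ is uniquely optimal against the unknown arm. Each of the three values would have to exceed the next. □

The next result disproves (B). Good news about a treatment can make it optimal to switch away from it.

**Corollary 3.6.** *Let $p\ge2$ and let $\alpha$ be near 1. There is a two-armed bandit with independent beta priors, and banks of sizes $p$ and $0$, in which arm 2 is uniquely optimal, but in which either of the following changes makes arm 1 uniquely optimal:*

*(i) increasing the success parameter $s_2$ of arm 2 by a suitable integer;*

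*(ii) decreasing its failure parameter $f_2$ by a suitable integer.*

*Proof.* Take arm 1 from Theorem 3.1 with $g\equiv1$. Under a beta$(s_2,f_2)$ prior with $f_2>2$, the mean lifetime $m_2$ on arm 2 has expectation $\bar\kappa=s_2/(f_2-1)$ and variance $\bar\kappa(\bar\kappa+1)/(f_2-2)$.

Crediting each use of arm 2 with $\bar\kappa$ instead of $m_2$ changes every worth by at most $HE|m_2-\bar\kappa|$. After this change, the observations on arm 2 serve only as independent randomization. So if $f_2\to\infty$ and $\bar\kappa\to\kappa_i$, the advantage of arm 1 tends to $\Delta(\mu_{s,f},p;\kappa_i;\alpha)$.

Take $(s_2,f_2)=(\lceil n\kappa_1\rceil,\,n+1)$ with $n$ large. For (i), replace $s_2$ by $\lceil n\kappa_2\rceil$. For (ii), replace $f_2$ by $\lceil n\kappa_1/\kappa_2\rceil+1$. □

## 4. The Number and Spread of Break-even Values

The next theorem says that the break-even value is not determined even to within a constant factor.

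**Theorem 4.1.** *For every positive integer $J$ there are a three-point prior, a bank size $p$, a discount factor $\alpha$, and numbers $\kappa_1<\dots<\kappa_{2J}$ with $\kappa_{2J}>J\kappa_{2J-1}$, such that the unique optimal arm at $\kappa_i$ is arm 2 for odd $i$ and arm 1 for even $i$.*

The proof uses a limit in which the horizon is just long enough to justify one more patient on arm 1 after the whole bank has died, unless they all die at once.

Fix $\vartheta\in(0,1)$, $p\ge1$, and positive numbers $q,M,b$. Put $n=p+1$ and $\rho=\vartheta^n$, and assume $\rho\le1/2$. Define
$$K=\sum_{j\ge0}\vartheta^{jn+j(j+1)/2},\qquad\Phi(y)=\min_{j\ge0}\{Mj+yK\rho^j\},$$
where $j$ is an integer. Let
$$\mu=q\delta_0+\delta_\vartheta+M\varepsilon\,\delta_{1-\varepsilon},\qquad H=b/(M\varepsilon^p).$$

**Lemma 4.2.** *Suppose that $c=\kappa-m(\vartheta)>0$ and $c(1-\vartheta)^p\le b\le q\kappa$. As $\varepsilon\to0$,*
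$$L^{(1)}\to q\kappa+c+\Phi(c\rho),\qquad L^{(2)}\to b+c-c(1-\vartheta)^p+M+\Phi(c\rho\vartheta^p).$$

*Proof.* We first show that $\Phi(y)$ is the minimum of
$$\sum_t\{M(1-a_t)+a_ty\vartheta^{u_t}\}$$
over schedules started from a bank of size $n$. A schedule with $j$ zeros followed by ones costs $Mj+yK\rho^j$. A schedule with its first one at time $j$ and a later zero costs at least $M(j+1)+y\rho^j$. This is at least $\Phi(y)$, because $K\rho\le1$.

*Upper bounds.* Put $T=\lceil\log^2(1/\varepsilon)\rceil$. For $L^{(1)}$, use the schedule that begins with $1$ and then attains $\Phi(c\rho)$. For $L^{(2)}$, use the schedule that begins with $0,1$ and then attains $\Phi(c\rho\vartheta^p)$.

Before time $T$, follow the schedule until a death occurs, and use arm 2 afterwards. From time $T$ on, use arm 1 if one of its first $n$ patients (the bank and the first one treated) is alive at $T$, and use arm 2 otherwise. For $L^{(2)}$ make one exception. If the whole bank dies in the first period, use arm 2 forever. If it does not, use arm 1 at time 1 whether or not there has been a death.

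The scheduled zeros and the uses of arm 1 before $T$ cost at most the stated limits, with $b$ omitted. Immediate abandonment in the exceptional case costs at most $MH\varepsilon^p=b$. Three other losses remain, and each tends to zero:

- Using arm 2 before $T$ after a death costs at most $MT^2(n+T)\varepsilon$.
- Choosing arm 2 at time $T$ when $\theta=1-\varepsilon$ costs at most $MH(T\varepsilon)^n=bT^n\varepsilon$.
- Choosing arm 1 at time $T$ when $\theta=\vartheta$ costs at most $Hcn\vartheta^{T-1}$.

*Lower bounds.* Given any sequence $\varepsilon\to0$, pass to a subsequence along which the schedules of the strategies attaining $L^{(i)}$ converge coordinatewise, say to $a$. For $L^{(1)}$, Fatou's lemma applied to $D$ gives the bound.

For $L^{(2)}$, let $\xi=(\xi_1,\dots,\xi_p)$ be the remaining lifetimes in the bank, with sum $|\xi|$. The time $\sigma\le\infty$ at which the strategy first uses arm 1 is a function of $\xi$. Fix $T_0$, and consider a $\xi$ with all coordinates below $T_0$. For this $\xi$, count the loss from that first use when $\theta\in\{0,\vartheta\}$, and the loss from the earlier uses of arm 2 when $\theta=1-\varepsilon$. Their sum is
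$$\alpha^\sigma h(\xi)+(1-\alpha^\sigma)(b-o(1)),\qquad h(\xi)=q\kappa1_{\{\xi=0\}}+c(1-\vartheta)^p\vartheta^{|\xi|}.$$
This is at least $\min\{h(\xi),b\}-o(1)$. By hypothesis the minimum is $b$ at $\xi=0$ and $h(\xi)$ elsewhere. Sum over $\xi$, let $\varepsilon\to0$, and then let $T_0\to\infty$. The resulting lower bound is $b+c-c(1-\vartheta)^p$.

Two further losses are disjoint from those just counted. One comes from using arm 2 before $T_0$ when $\theta=1-\varepsilon$ and there is no death by $T_0$. The other comes from the second and later uses of arm 1 before the first death when $\theta=\vartheta$. If $a$ has its first one at time $t\ge1$, these contribute in the same iterated limit at least
$$Mt+\Phi(c\rho\vartheta^{pt})\ \ge\ Mt+\Phi(c\rho\vartheta^p\rho^{t-1})\ \ge\ M+\Phi(c\rho\vartheta^p).$$
If $a$ has no one, their contribution is infinite. □

*Proof of Theorem 4.1.* Fix $\vartheta$ with $1-\vartheta\le\vartheta^{J+2}$, and put $m_0=m(\vartheta)$. Take $p$ large, so that $\rho$ is small and $K$ is near 1. Set
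$$M=K\rho^{J+5/8},\qquad q=M\rho^{1/2}/m_0,\qquad b=M\rho^{1/2}/2 .$$
For $j=1,\dots,J$ and $x\in\{\rho^{3/4},\rho^{1/4}\}$, let $c=x\rho^{J-j-3/8}$. Then $c\le\rho^{-1/8}$ and $c(1-\vartheta)^p/M=O(\rho^{5/4})$, so Lemma 4.2 applies.

Since $c\rho K=Mx\rho^{-j}$ and $\vartheta^p=\rho/\vartheta$, for small $\rho$ we have
$$\Phi(c\rho)=M(j+x),\qquad M+\Phi(c\rho\vartheta^p)=M(j+x/\vartheta).$$
Therefore
$$\lim_{\varepsilon\to0}\frac\Delta M=\frac x{m_0}-\rho^{1/2}\Big(\frac12+\frac c{m_0}\Big)-O(\rho^{5/4}).$$
This is negative for $x=\rho^{3/4}$. It is positive for $x=\rho^{1/4}$, because the subtracted terms are $O(\rho^{3/8})$.

The corresponding values of $\kappa$ are
$$\kappa_{2j-1}=m_0+\rho^{J-j+3/8},\qquad\kappa_{2j}=m_0+\rho^{J-j-1/8}.$$
They increase with the subscript, and $\kappa_{2J}/\kappa_{2J-1}\to\infty$ as $\rho\to0$. Fix a large $p$, and then a small $\varepsilon$. □

## 5. Discussion

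When patients remain in the information bank, an unknown treatment need not be equivalent to any single known treatment. Theorem 3.1 shows that this occurs for beta priors. A computation that finds the index as a zero of $\Delta$ therefore needs a separate check that the zero is unique. Theorem 4.1 shows that for general priors different zeros can be far apart.

These results concern the exactly optimal selection. The differences in worth in the examples are small compared with the value of the trial, so index rules may still be useful approximations.

Three questions remain open. Theorem 3.1 uses $f$ near 1 and gives no numerical value of $\alpha_0$; we do not know whether reversals occur for beta priors with $f\ge2$. The infimum of the discount factors that permit a reversal for some prior lies between $1/2$ and $.95$, but its value is unknown. Finally, Corollary 3.6 uses two unknown arms, and we do not know whether extra successes can turn the optimal selection away from an arm when its competitor is known.
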